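# Fitted Q-Iteration with Degenerate Noise: Maximal Operators and the Price of the State

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous actions and a small Lipschitz Bellman-complete class, fitted Q-iteration (FQI) has loss of order $N^{-1/(d_A+2)}$ when the transitions have bounded densities. Its loss can be as large as $N^{-1/(d_S+d_A+2)}$ when they are deterministic. We ask what happens in between, where the transitions are random but singular. For every Lipschitz dynamics, we determine the minimax loss up to logarithmic factors and show that FQI attains it. The rate is governed by the Bellman backup, viewed as a maximal operator on $L^{d_A+2}$. We compute it for all linear systems on convex bodies, where a learner that chooses its states pays for exactly those directions that the control reaches before the noise. For an integrator with random actuator gains, the exponent moves continuously between the two known values as the discount grows, and it is given by the sharp constant in the Hardy–Littlewood inequality. Noise on a sphere makes the state free. For noise on a segment of observed direction, the state is free if and only if a Kakeya maximal estimate holds.

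## 1 Introduction

*Fitted Q-iteration (FQI)* controls its regression error in $L^2$ of the data, but its loss is incurred wherever a greedy policy takes the system. Haußmann, Çelikok and Kandemir (2026), cited below as HÇK, bridge this gap by smoothing. For Lipschitz Bellman-complete classes of polylogarithmic entropy, they obtain loss $N^{-1/D}$ from $N$ transitions, up to logarithmic factors, with two values of $D$.

**Two Extremes.** *Bounded densities.* If every transition has a bounded density, then $D=d_A+2$, and the state dimension $d_S$ is free. *No noise.* Without that condition they obtain $D=d_S+d_A+2$. This is optimal for restart data when the dynamics send every state to one point.

Many control systems fit neither description. Noise often enters through a few coordinates or through the actuators, so each transition lives on a null set. We ask: **for a given dynamics, how much of the state dimension has to be paid?** The dimension of the noise does not decide this. Noise accumulates over time, feedback can cancel part of it, and the discount limits how long the feedback can work.

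**Table 1.** *Exponents at a Glance.* The minimax loss is $N^{-1/D}$ up to logarithmic factors, and up to $N^{o(1)}$ in the last row. The last three rows hold for restart data and for arbitrary sampling.

| Dynamics | Exponent $D$ | Result |
|---|---|---|
| bounded densities | $d_A+2$ | HÇK |
| collapse to a point, restarts | $d_A+2+d_S$ | HÇK |
| linear, arbitrary sampling | $d_A+2+\kappa$, with $\kappa$ in (4) | Theorem 7 |
| linear, restarts | formula (5) | Theorem 7 |
| random gains in $d$ dimensions | $\max\{d+2,\ (2d+2)q/(q+d)\}$, $q=q(\gamma,d)$ | Theorem 8 |
| random heading, $d_A=1$ | $3$, for every $d_S\ge2$ | Theorem 9 |
| random wind in $d$ dimensions | $d+2$ if and only if the Kakeya estimate (6) holds | Theorem 10 |

**Theorem 1 (Informal).** *Fix a Lipschitz dynamics. Up to logarithmic factors, the minimax loss from $N$ restart transitions is the largest value of $\gamma^t\,\mathbb E^\pi u(S_t)$ over times $t$, policies $\pi$ and $1$-Lipschitz $u\ge0$ with $\int u^{d_A+2}\le1/N$. FQI attains it. No adaptive choice of states improves on the best fixed restart law. The resulting exponents are those of Table 1.*

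**Contributions.** *(i)* We prove matching upper and lower bounds for each dynamics separately (Theorem 5). The lower bounds use one class that does not depend on $N$, which settles a question of HÇK in the Lipschitz case. *(ii)* We find the exact integrability condition behind the rate $N^{-1/(d_A+2)}$ (Corollary 6). *(iii)* We compute the exponents of linear systems with noise of any rank (Theorem 7). *(iv)* We treat three systems with multiplicative noise, whose Bellman backups are the Hardy–Littlewood, spherical and Kakeya maximal operators (Theorems 8–10).

**Related Work.** *Coverage.* The classical analysis uses density ratios in $L^\infty$ or $L^2$ (Munos, 2007; Farahmand et al., 2010), and Amortila et al. (2024) study $L^p$ notions of coverage for exploration. The weakest transition-density condition of HÇK is a bound in $L^2$. Mou (2026) obtains guarantees for elliptic diffusions. Under covariate shift, Kpotufe and Martinet (2021) handle singular laws through ratios of ball masses, as we do for linear systems.

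*Moduli of continuity.* Describing a minimax rate by a modulus goes back to Donoho and Liu (1991). The closest precursor of Theorem 5 is the work of Long and Han (2022). They consider the largest mean, under a reachable law, of a unit-norm function that is small in $L^2$ of the data. It gives them lower bounds for estimating the optimal value and upper bounds for FQI in kernel spaces. Our modulus is of this type. We obtain two-sided bounds on the policy loss for a small complete class, and we evaluate the modulus from the dynamics.

*Control.* The subspaces of Section 4.1 are in the tradition of geometric control (Wonham, 1985). Tsiamis et al. (2022) relate the controllability index to the difficulty of learning a linear system of unknown parameters. Ranade and Sahai (2019) study stabilization with random actuator gains. These works do not address the exponents considered here.

## 2 Setting and the maximal operator

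The state space $(S,\varrho)$ is a compact metric space. It carries a law $\lambda_S$ that gives mass at least $c\sigma^{d_S}$ to every open ball of radius $\sigma\le1$. The action set $A\subset\mathbb R^{d_A}$, $d_A\ge1$, is a convex body with uniform law $\lambda_A$. We fix a transition kernel $P$, an initial law $\rho$ and a discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have a continuous mean $r$. We write
$$T^*f(s,a)=r(s,a)+\gamma\int\max_{a'}f(s',a')\,P(ds'\mid s,a),\qquad \mathrm{Loss}(\pi)=\int(V^*-V^\pi)\,d\rho,\qquad p=d_A+2 .$$
Constants $c,C>0$ do not depend on $N$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide constants and powers of $\log N$, for large $N$.

**Assumption 1 (Lipschitz dynamics).** The Wasserstein-1 distance between $P(\cdot\mid s,a)$ and $P(\cdot\mid s',a')$ is at most $L_S\varrho(s,s')+L_A|a-a'|$, where $\gamma L_S<1$.

**Assumption 2 (Function class).** The class $\mathcal F\subset C(S\times A)$ is compact, and $T^*\mathcal F\subseteq\mathcal F$. Its members are $L$-Lipschitz in each argument and bounded by $B\ge(1-\gamma)^{-1}$. Its sup-norm covering numbers satisfy $\log N_\infty(\epsilon)\le C\log^C(2/\epsilon)$ for $\epsilon\le1$.

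**Algorithm and Data.** FQI starts from $\widehat Q_0\in\mathcal F$ and runs for $K=\lceil(1-\gamma)^{-1}\log N\rceil$ rounds, so that $\gamma^K\le1/N$. Round $k$ collects $n=\lfloor N/K\rfloor$ fresh transitions. It takes for $\widehat Q_{k+1}$ a measurable least-squares fit in $\mathcal F$ to the labels $R+\gamma\max_a\widehat Q_k(S',a)$. The output $\widehat\pi$ is greedy for $\widehat Q_K$.

The data have *floor* $\lambda$ if each state–action pair has conditional law at least $c_\mu\,\lambda\otimes\lambda_A$ given the past. Let $\bar\mu_k$ be the average of these conditional laws in round $k$, and let $e_k=\widehat Q_{k+1}-T^*\widehat Q_k$. The fast-rate theorem of HÇK (their Section 3.3) states that, for a complete class and exact least squares,
$$\mathbb E\|e_k\|_{L^2(\bar\mu_k)}\le11\bigl(1+(1+\gamma)B\bigr)\sqrt{\bigl(\log N_\infty(B/n)+\log(6n)\bigr)/n}.$$
Under a floor $\lambda$ we therefore have, uniformly in $\lambda$,
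$$\mathbb E\|e_k\|_{L^2(\lambda\otimes\lambda_A)}\lesssim N^{-1/2}.\tag{1}$$

A *learner* chooses $N$ state–action pairs adaptively, observes their rewards and next states, and outputs a policy, all measurably. It may know $P$ and $\rho$. This includes trajectory data and generative models. A *restart learner* is one for which the conditional law of each sampled state is at most $\Lambda\lambda_S$, for a constant $\Lambda\ge1$.

**Definition 2 (Maximal operator and modulus).** For continuous $u\ge0$ on $S$, let
$$\mathcal Mu(s)=\max_{a\in A}\int u\,dP(\cdot\mid s,a),\qquad J(u)=\sup_{t\ge0}\gamma^t\int\mathcal M^tu\,d\rho .$$
Let $\mathcal U$ be the set of $1$-Lipschitz functions $S\to[0,1]$. For a law $\lambda$ on $S$ and real $N\ge1$, let
$$\psi_\lambda(N)=\sup\Bigl\{J(u):u\in\mathcal U,\ \int u^p\,d\lambda\le\frac1N\Bigr\},\qquad\psi=\psi_{\lambda_S},\qquad\psi_*=\inf_\lambda\psi_\lambda .$$

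Let $\nu_t^\pi$ be the law of $S_t$ under a history-dependent policy $\pi$ started from $\rho$. Finite-horizon dynamic programming (Bertsekas and Shreve, 1978) gives $\int\mathcal M^tu\,d\rho=\max_\pi\int u\,d\nu_t^\pi$. Both $\mathcal M$ and $J$ are monotone, sublinear and $1$-Lipschitz in the sup norm, and $J(\gamma\mathcal Mu)\le J(u)$.

**Lemma 3 (Scaling).** *Let $u\in\mathcal U$ and $N'\ge N\ge1$.*

*(i) $J(u)\le\psi_\lambda(N)\max\{1,N\int u^p\,d\lambda\}^{1/p}$. Hence $\psi_\lambda(N')\ge(N/N')^{1/p}\psi_\lambda(N)$, and likewise for $\psi_*$.*

*(ii) $\|u\|_\infty^{p+d_S}\le C\int u^p\,d\lambda_S$.*

*(iii) $N^{-1/p}\le\psi_*(N)\le\psi(N)\le CN^{-1/(p+d_S)}$.*

*Proof.* For (i), scale $u$ down until it is admissible. For (ii), $u\ge\|u\|_\infty/2$ on a ball of radius $\|u\|_\infty/2$. For (iii), use the constant function $N^{-1/p}$ on the left, and (ii) with $J(u)\le\|u\|_\infty$ on the right. ∎

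The two ends of (iii) are the two rates of HÇK.

## 3 Transfer and minimax rates

### 3.1 Eliminating the action

**Lemma 4 (Transfer).** *Under Assumption 2, let $L_0=2\max\{L,B\}$ and $u_k(s)=L_0^{-1}\max_a|e_k(s,a)|$. Then $u_k\in\mathcal U$, and*
$$u_k(s)^p\le C\int e_k(s,a)^2\,\lambda_A(da)\quad\text{for all }s,\tag{2}$$
$$\mathrm{Loss}(\widehat\pi)\le2KL_0\sum_{k<K}J(u_k)+CK\gamma^K.\tag{3}$$

Inequality (2) is the per-state interpolation noted by HÇK. An error of height $u$ at one action persists over a volume $u^{d_A}$ of actions, so it costs $u^{d_A+2}$. The regression therefore controls the worst action in $L^{d_A+2}$ of the state, which is stronger than control in $L^2$.

### 3.2 Main result

**Theorem 5 (The rate of every dynamics).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, FQI with floor $\lambda$ satisfies $\mathbb E\,\mathrm{Loss}(\widehat\pi)\lesssim\psi_\lambda(N)$, uniformly in $\lambda$.*

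*(b) There are a set $\mathcal H$ of functions $S\times A\to[0,\frac14]$ and a class $\mathcal F$, neither depending on $N$, with the following properties. For each $h\in\mathcal H$, the MDP with kernel $P$ and Bernoulli rewards of mean $\frac12+h$ satisfies Assumption 2 with the class $\mathcal F$. For all large $N$,*
$$\sup_{h\in\mathcal H}\mathbb E_h\,\mathrm{Loss}(\widehat\pi)\ \ge\ \begin{cases}c\,\psi_*(N)&\text{for every learner,}\\ c\,\Lambda^{-1/p}\,\psi(N)&\text{for every restart learner.}\end{cases}$$

So $\psi$ is the minimax rate for restart data and $\psi_*$ is the rate for arbitrary sampling. FQI attains the first with floor $\lambda_S$, and the second with a floor that nearly minimizes $\psi_\lambda(N)$.

*Proof sketch.* Part (a) combines (1), Lemma 3 and Lemma 4. For (b), we take a nearly extremal $u$ and hide the bump $\frac14(u(s)-|a-v|)_+$ at a random action $v$. This is the continuum-armed bandit construction (Kleinberg, 2004) with a state-dependent height and width. A policy that knows $v$ steers toward large $u$ and then plays $v$. The minimax theorem supplies a prior on $u$ that is hard to detect from every state. Appendix A has the proofs for this section.

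**Corollary 6 (When the state is free).** *Let $p'=(d_A+2)/(d_A+1)$. As $N\to\infty$,*
$$N^{1/p}\psi(N)\ \uparrow\ \sup_{t,\pi}\ \gamma^t\Bigl\|\frac{d\nu_t^\pi}{d\lambda_S}\Bigr\|_{L^{p'}(\lambda_S)},$$
*where the norm is infinite if there is no density.*

In particular, $\psi(N)=O(N^{-1/(d_A+2)})$ if $\rho$ and the transitions have densities bounded in $L^{p'}$, and $p'\le3/2$. Kernels that do not depend on $(s,a)$ show that no smaller exponent suffices. The condition concerns the laws after $t$ steps, so it can hold when every single transition is singular.

## 4 Exponents of degenerate dynamics

In this section $\rho=\lambda_S$ is uniform. Coupling the noise shows that each system satisfies Assumption 1 with $L_S=1$. Appendix B has the proofs.

### 4.1 Linear systems

Let $S\subset\mathbb R^d$ be a convex body, and let
$$S_{t+1}=FS_t+GA_t+H\xi_t .$$
The $\xi_t$ are i.i.d. with a bounded density of bounded support. The matrices are arbitrary, and $H=0$ is allowed. We require that $Fs+Ga+H\xi\in S$ for all $s\in S$, $a\in A$ and $\xi$ in the support. Such an $S$ exists for every stable $F$. We give $S$ the norm with unit ball $S-S$, in which $F$ is nonexpansive.

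Noise and control take turns in claiming new directions, and the noise moves first:
$$W_0=\{0\},\quad Z_j=W_j+\operatorname{im}F^jH,\quad W_{j+1}=Z_j+\operatorname{im}F^jG,\quad\kappa=\sum_{j<d}(\dim W_{j+1}-\dim Z_j).\tag{4}$$
Thus $\kappa$ counts the directions that the control reaches first. By Cayley–Hamilton, the chain stops at $W=W_d$, which is $F$-invariant. Let $z_1,\dots,z_m$ be the eigenvalues of $F$ on $\mathbb R^d/W$, and let $\chi_i=\log|z_i|/\log\gamma\in[0,\infty]$.

**Theorem 7 (Linear systems).** *We have $\psi_*(N)\approx N^{-1/(d_A+2+\kappa)}$ and $\psi(N)\approx N^{-1/D}$, where*
$$D=\sup_{0<x<1}\Bigl[(d_A+2+\kappa)(1-x)+\sum_{i=1}^m\min\{1-x,\ \chi_ix\}\Bigr].\tag{5}$$

Four cases show the range of the theorem.

- *Noisy actuators.* If $\operatorname{im}G\subseteq\operatorname{im}H$ and $(F,H)$ is controllable, the state is free. This holds even for scalar noise.
- *No noise.* If $H=0$ and $(F,G)$ is controllable, then $\kappa=d$. Every learner pays the whole state dimension, including one that follows trajectories.
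- *Separate channels.* If $G$ and $H$ are vectors and the first $d$ of $H,G,FH,FG,\dots$ are independent, the price is $\lfloor d/2\rfloor$.
- *Collapse.* The case $F=G=H=0$ is the dynamics in the lower bound of HÇK. Restart learners pay $d$, and general learners pay nothing.

The bracket in (5) is concave in $x$. Its value and slope at $0$ show that uniform restarts attain the best exponent exactly when $\prod_i|z_i|\ge\gamma^{d_A+2+\kappa}$.

### 4.2 Random gains

Let $S=\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $A=[-1,1]^d$. Each actuator delivers a random fraction of its command:
$$s_i'=s_i+\xi_ia_i,\qquad\xi_1,\dots,\xi_d\text{ independent and uniform on }[0,1].$$
For $d=1$, $\mathcal M$ is the periodic form of the uncentered Hardy–Littlewood maximal operator.

**Theorem 8 (Random gains).** *Let $\bar\gamma=\gamma^{1/d}$, and let $q>1$ be the unique solution of $q(1-\bar\gamma)=1+\bar\gamma^{\,q}$. Then $\psi(N)\approx\psi_*(N)\approx N^{-1/D}$, where*
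$$D=\max\Bigl\{d+2,\ \frac{(2d+2)\,q}{q+d}\Bigr\}.$$

As $\gamma$ varies, $D$ takes every value in $[d_A+2,\ d_S+d_A+2)$. For $d=1$, the state is free exactly when $\gamma^3+3\gamma\le2$, that is, for $\gamma\le0.596\ldots$. At $\gamma=0.9$ the exponent is about $3.71$.

### 4.3 Random headings

Let $S=\mathbb T^d$ with $d\ge2$, let $A=[1,2]$, and let $s'=s+a\xi$ with $\xi$ uniform on the unit sphere. Every transition is singular.

**Theorem 9 (Random headings).** *For every $d\ge2$ and every $\gamma$, $N^{-1/3}\le\psi_*(N)\le\psi(N)\le CN^{-1/3}$.*

Here $\mathcal M$ is the local form of the spherical maximal operator of Stein (1976) and Bourgain (1986). In the plane it is unbounded on $L^2$, so the gain from $L^2$ to $L^3$ in (2) is what makes the proof work.

### 4.4 Random wind

Let $S=\mathbb S^{d-1}\times\mathbb T^d$ with $d\ge2$ and the sum metric, and let $A=[0,1]^d$. The agent observes the direction $\theta$ of the wind but not its strength:
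$$(\theta,x)\ \longmapsto\ (\theta',\ x+a+\xi\theta).$$
Here $\xi$ is uniform on $[0,1]$, and $\theta'$ is an independent uniform direction. A policy places one unit segment in each direction, so the next position lies in a Kakeya set of its choice.

For $f$ on $\mathbb R^d$, let $f^*_\delta(\theta)$ be the supremum of the averages of $|f|$ over tubes of length $1$, radius $\delta$ and direction $\theta$.

**Theorem 10 (Random wind).** *We have $\gamma\psi\le\psi_*\le\psi$. Moreover, $\psi(N)=N^{-1/(d+2)+o(1)}$ if and only if, for every $\eta>0$,*
$$\|f_\delta^*\|_{L^{d+2}(\mathbb S^{d-1})}\le C_\eta\,\delta^{-\eta}\,\|f\|_{L^{d+2}(\mathbb R^d)}\quad\text{for all $f$ and all }\delta\in(0,1).\tag{6}$$

The Kakeya maximal conjecture is (6) with $d$ in place of $d+2$, and it implies (6) by interpolation with $L^\infty$. So the state is free for $d=2$ (Córdoba, 1977), and for $d=3$ by the result announced in OpenAI (2026a).

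Conversely, (6) implies that Kakeya sets in $\mathbb R^d$ have full Hausdorff dimension (Bourgain, 1991). That statement is a theorem of Wang and Zahl (2025) for $d=3$ and is announced for $d=4$ (OpenAI, 2026b). We know of no published proof for $d\ge5$. A learner with the dimension-free price for this system would provide one.

## 5 Discussion

**What Is New and What Is Classical.** The regression bound (1) is due to HÇK. Error propagation, hidden bumps and moduli of continuity are established methods, and the maximal inequalities are cited results. The new results are the matching bounds for each dynamics with a fixed class, the exponent $p'$ in Corollary 6, and the evaluations in Section 4.

**Remaining Problems.** *Horizon.* We treat $\gamma$ as fixed and do not match logarithms or powers of $(1-\gamma)^{-1}$. *Trajectories.* The lower bound $\psi_*$ covers trajectory data, but the upper bound needs a floor, and the best floor may depend on $P$. *Smoothness.* We treat only Lipschitz classes, and the lower bound needs $\gamma L_S<1$. *A common gain.* For $s'=s+\xi a$ with scalar $\xi$ and $d\ge2$, $\mathcal M$ is a maximal operator over segments of all directions and lengths. We do not know its exponent.

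## AI Disclosure

Claude (Anthropic) posed the question, proved the results and wrote this paper. The proofs have not been independently checked.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 4

The residual $e_k$ is a difference of two members of $\mathcal F$. It is therefore $L_0$-Lipschitz in each argument and bounded by $L_0$, so $u_k\in\mathcal U$.

Fix $s$, and let $b$ maximize $|e_k(s,\cdot)|$. The homothety with center $b$ and ratio $u_k(s)/(2\max\{1,\operatorname{diam}A\})$ maps $A$ onto a subset of measure $c\,u_k(s)^{d_A}$. On that subset $|e_k(s,\cdot)|\ge L_0u_k(s)/2$. This proves (2).

Since $\mathcal F$ is closed and complete, $Q^*\in\mathcal F$. So $w_k(s)=\max_a|\widehat Q_k-Q^*|(s,a)$ is continuous and at most $2B$. The identity $\widehat Q_{k+1}-Q^*=e_k+T^*\widehat Q_k-T^*Q^*$ gives $w_{k+1}\le L_0u_k+\gamma\mathcal Mw_k$. Iterating,
$$w_K\le L_0\sum_{k<K}(\gamma\mathcal M)^{K-1-k}u_k+2B\gamma^K,\qquad\text{so}\qquad J(w_K)\le L_0\sum_{k<K}J(u_k)+2B\gamma^K .$$
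Greediness gives $V^*(s)-Q^*(s,\widehat\pi(s))\le2w_K(s)$. The loss is the expected discounted sum of these gaps along $\widehat\pi$. Hence
$$\mathrm{Loss}(\widehat\pi)\le2\sum_{t\ge0}\min\{J(w_K),\,2B\gamma^t\}\le2KJ(w_K)+\frac{4B\gamma^K}{1-\gamma},$$
which proves (3). ∎

### A.2 Proof of Theorem 5

**Part (a).** By Lemma 3(i) and (2),
$$J(u_k)\le\psi_\lambda(N)\Bigl(1+CN^{1/p}\|e_k\|_{L^2(\lambda\otimes\lambda_A)}^{2/p}\Bigr).$$
As $2/p<1$, Jensen's inequality and (1) give $\mathbb EJ(u_k)\lesssim\psi_\lambda(N)$. Insert this into (3) and use $\gamma^K\le1/N\le\psi_\lambda(N)$.

**Part (b).** *Step 1 (priors).* For each integer $j\ge0$, choose $u_j\in\mathcal U$ with $\int u_j^p\,d\lambda_S\le2^{-j}$ and $J(u_j)\ge\psi(2^j)/2$. Also let
$$\mathcal C_j=\Bigl\{u\in\mathcal U:\ J(u)\ge\psi_*(2^j)/2,\ \int u^p\,d\lambda_S\le2^{1-j}\Bigr\},$$
which is compact by Arzelà–Ascoli. We claim that some law $\beta_j$ on $O(2^{jd_S})$ elements of $\mathcal C_j$ satisfies
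$$\int u(s)^p\,\beta_j(du)\le3\cdot2^{-j}\quad\text{for every }s\in S.\tag{7}$$

The lower bound on ball masses gives a $(2^{-j}/p)$-net $X\subseteq S$ with $O(2^{jd_S})$ points. Let $Y\subset\mathbb R^X$ be the compact convex hull of the vectors $(u(x)^p)_{x\in X}$, $u\in\mathcal C_j$. For any law $\lambda$ on $X$, the inequality $\psi_{(\lambda+\lambda_S)/2}(2^j)\ge\psi_*(2^j)>0$ provides $u\in\mathcal C_j$ with $\int u^p\,d\lambda\le2^{1-j}$.

By the minimax theorem, some point of $Y$ has all coordinates at most $2^{1-j}$. By Carathéodory's theorem, it is a mixture of at most $|X|+1$ of the vectors. Since $u^p$ is $p$-Lipschitz, this mixture satisfies (7).

*Step 2 (the family and the class).* Let $\mathcal U_j=\{u_j\}\cup\operatorname{supp}\beta_j$, and set
$$h_{u,v}(s,a)=\tfrac14\bigl(u(s)-|a-v|\bigr)_+,\qquad\mathcal H=\{0\}\cup\{h_{u,v}:j\ge0,\ u\in\mathcal U_j,\ v\in A\}.$$
By Lemma 3(ii), $\|u\|_\infty\le C2^{-j/(p+d_S)}$ on $\mathcal U_j$. So all levels $j>C\log(2/\epsilon)$ lie within $\epsilon$ of $0$. As $h_{u,v}$ is Lipschitz in $v$, the set $\mathcal H$ is compact and has an $\epsilon$-cover of size $(C/\epsilon)^C$.

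Let $T_h$ be the optimality operator for the mean reward $\frac12+h$. For $\theta\in\mathcal H^{\mathbb N}$ define $f_\theta=\lim_kT_{\theta_1}\cdots T_{\theta_k}0$, and let $\mathcal F$ be the set of all $f_\theta$. By contraction the limit is uniform, $0\le f_\theta\le(1-\gamma)^{-1}$, and
$$\|f_\theta-f_{\theta'}\|_\infty\le\sum_{k\ge1}\gamma^{k-1}\|\theta_k-\theta'_k\|_\infty .$$
Hence $\mathcal F$ is compact. Covering the first $O(\log(2/\epsilon))$ coordinates gives $\log N_\infty(\epsilon)=O(\log^2(2/\epsilon))$. Completeness holds for every $h$, because $T_hf_\theta=f_{(h,\theta_1,\theta_2,\dots)}$.

Put $\ell=1/(4(1-\gamma L_S))$. If $f$ is $\ell$-Lipschitz in $s$, then by Assumption 1, $T_hf$ is Lipschitz in $s$ with constant $\frac14+\gamma L_S\ell=\ell$, and in $a$ with constant $\frac14+\gamma L_A\ell$. These bounds pass to $f_\theta$, so Assumption 2 holds.

*Step 3 (information).* Choose $\omega\ge1$ such that every ball of radius $\sigma$ has $\lambda_A$-mass at most $\omega\sigma^{d_A}$. Then
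$$\int h_{u,v}(s,a)^i\,\lambda_A(dv)\le4^{-i}\,\omega\,u(s)^{d_A+i},\qquad i=1,2.\tag{8}$$
Let $j=\lceil\log_2(4\omega\Lambda N)\rceil$. For a restart learner take $u=u_j$. For a general learner put $\Lambda=1$ and draw $u\sim\beta_j$. Independently draw $v\sim\lambda_A$, and let $h=h_{u,v}$.

Rewards are drawn independently of next states. Let $\mathbb P_h$ be the law of the learner's randomness and data, with sampled pairs $(s_i,a_i)$. For $0\le x\le\frac14$, the divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+x)$ is $-\frac12\log(1-4x^2)\le\frac83x^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_h)\le\tfrac83\,\mathbb E_0\sum_{i\le N}h(s_i,a_i)^2 .$$
Average over $(u,v)$, using (8) and then either (7) or the restart condition. The mean divergence is at most $\frac83\cdot\frac\omega{16}\cdot3\Lambda N2^{-j}\le\frac18$. By Pinsker's and Jensen's inequalities, the mean total variation distance between $\mathbb P_0$ and $\mathbb P_h$ is at most $\frac14$.

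*Step 4 (value gap).* Let $\Gamma_h(\pi)=\mathbb E^\pi\sum_t\gamma^th(S_t,A_t)$, so that $\mathrm{Loss}(\widehat\pi)=\sup_\pi\Gamma_h(\pi)-\Gamma_h(\widehat\pi)$. A policy can maximize $\mathbb Eu(S_t)$ and then play $v$ at time $t$. Since $h\ge0$, this gives $\sup_\pi\Gamma_h(\pi)\ge J(u)/4$.

For a fixed $\pi$, on the other hand, (8) gives
$$\int\Gamma_{h_{u,v}}(\pi)\,\lambda_A(dv)\le\frac\omega4\|u\|_\infty^{d_A}\sum_{t\ge0}\min\{J(u),\gamma^t\}\le C(j+1)\,2^{-jd_A/(p+d_S)}J(u).$$
The last step uses $J(u)\ge2^{-j/p}/2$, from Lemma 3(iii). For large $N$ the right side is at most $J(u)/32$.

When the data come from $\mathbb P_0$, the output $\widehat\pi$ is independent of $(u,v)$. By Markov's inequality, the event $\Gamma_h(\widehat\pi)\ge J(u)/8$ then has probability at most $\frac14$. By Step 3, it has probability at most $\frac12$ when the data come from $\mathbb P_h$. Off this event the loss is at least $J(u)/8$.

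The mean loss is therefore at least $\psi(2^j)/32$ for a restart learner, and at least $\psi_*(2^j)/32$ for a general one. Since $N\le2^j\le8\omega\Lambda N$, Lemma 3(i) completes the proof. ∎

### A.3 Proof of Corollary 6

By homogeneity, $N^{1/p}\psi(N)$ is the supremum of $J(g)$ over all $g$ with $\|g\|_p\le1$ and $N^{-1/p}g\in\mathcal U$. These sets increase to the set of all nonnegative Lipschitz $g$ with $\|g\|_p\le1$. Lipschitz functions are dense in $C(S)$. So, by $L^p$ duality, the supremum of $\int g\,d\nu$ over that set is $\|d\nu/d\lambda_S\|_{p'}$, and it is infinite if $\nu$ has no density. Now exchange the suprema over $g$ and $(t,\pi)$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 7

Changing the norm on $S$ changes each $\psi_\lambda$ by at most a constant factor, so we use the Euclidean norm. Write $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $\ominus$ for the relative orthogonal complement. Let $\Phi(x)$ be the bracket in (5), extended continuously to $[0,1]$.

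*Step 1 (the directions outside $W$).* Let $\bar F=\Pi_{W^\perp}F|_{W^\perp}$. Since $W$ is invariant, $\Pi_{W^\perp}F^t=\bar F^t\Pi_{W^\perp}$. Let $\ell_i(t)$ be the singular values of $\bar F^t$. Order them and the numbers $|z_i|\le1$ decreasingly. The Jordan form gives
$$\ell_i(t)\ge c(1+t)^{-m}|z_i|^t\quad(t\ge0),\qquad\ell_i(t)\le C(1+t)^m|z_i|^t\quad(t\ge d).\tag{9}$$
Under every policy, $S_t$ lies in $\Omega_t=\{s\in S:\Pi_{W^\perp}s\in\bar F^t\Pi_{W^\perp}S\}$. For $\sigma\in(0,1]$, the $2\sigma$-neighborhood of $\Omega_t$ has volume at most $Cv_t(\sigma)$, where
$$v_t(\sigma)=\prod_{i=1}^m\max\{\sigma,\ell_i(t)\}.$$

*Step 2 (what feedback cannot cancel).* We show that, for every policy, every $t$, every $\sigma\in(0,1]$ and every ball $E$ of radius $2\sigma$,
$$\nu_t^\pi(E)\le C\sigma^{d-\kappa}/v_t(\sigma).\tag{10}$$
For $j<t$ and $i=t-1-j$, unrolling the dynamics gives
$$S_t\in F^{j+1}S_i+F^jGA_i+F^jH\xi_i+W_j .\tag{11}$$
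Let $\Pi_j$ project onto $Z_j\ominus W_j$, which has dimension $n_j$, say. By (11), $\Pi_jS_t$ equals $\Pi_jF^jH\xi_i$ plus a function of $(S_i,A_i)$. The map $\Pi_jF^jH$ is onto $Z_j\ominus W_j$, so $\Pi_jF^jH\xi_i$ has a bounded density there.

Given the history up to $A_i$, including the earlier noise, the event $\Pi_jS_t\in\Pi_jE$ therefore has probability at most $C\sigma^{n_j}$. That history determines $S_0$ and the corresponding events for larger $j$. Put $\tau=\min\{t,d\}$ and condition successively for $j=0,\dots,\tau-1$. Since $S_t-F^tS_0\in W_\tau$,
$$\nu_t^\pi(E)\le C\sigma^{n_0+\dots+n_{\tau-1}}\ \mathbb P\bigl(\Pi_{W_\tau^\perp}F^tS_0\in\Pi_{W_\tau^\perp}E\bigr).$$

If $t\ge d$, the exponent is $d-m-\kappa$. The last probability is at most $C\sigma^m/v_t(\sigma)$, because $\Pi_{W^\perp}S_0$ has a bounded density of bounded support. This gives (10).

For each of the finitely many $t<d$, the last probability is at most $C\sigma^k$, where $k$ is the rank of $\Pi_{W_t^\perp}F^t$. Since $W\subseteq W_t+\operatorname{im}F^t$,
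$$k=\dim W-\dim W_t+\operatorname{rank}\bar F^t\ \ge\ n_t+\dots+n_{d-1}+\operatorname{rank}\bar F^t .$$
As $\sigma^{\operatorname{rank}\bar F^t}\le C\sigma^m/v_t(\sigma)$, we get (10) again.

*Step 3 (upper bounds).* Partition $S$ into the Voronoi cells of a maximal $\sigma$-separated set. Each cell has diameter at most $2\sigma$ and $\lambda_S$-mass at least $c\sigma^d$. Suppose that $\nu_t^\pi(E)\le\Gamma\lambda(E)$ for all cells $E$. Then Jensen's inequality gives, for $u\in\mathcal U$ with $\int u^p\,d\lambda\le1/N$,
$$\int u\,d\nu_t^\pi\le2\sigma+\Bigl(\sum_E\nu_t^\pi(E)\inf_Eu^p\Bigr)^{1/p}\le2\sigma+(\Gamma/N)^{1/p}.\tag{12}$$

For $\lambda=\lambda_S$, (10) allows $\Gamma=C\sigma^{-\kappa}/v_t(\sigma)$. Let $\epsilon=N^{-1/D}$. Times with $\gamma^t\le\epsilon$ contribute at most $\epsilon$ to $J(u)$. For the other times, write $\gamma^t=\epsilon^x$ with $x\in[0,1)$, and take $\sigma=\epsilon^{1-x}$. Then $t=O(\log N)$, and (9) gives
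$$\sigma^{p+\kappa}v_t(\sigma)\gtrsim\epsilon^{\Phi(x)}\ge1/N .$$
So (12) is $\lesssim\sigma$. Since $\gamma^t\sigma=\epsilon$, we obtain $\psi(N)\lesssim\epsilon$.

For $\psi_*$, take $\sigma=N^{-1/(p+\kappa)}$. By Step 1, at most $C\sigma^{-d}v_t(\sigma)$ cells meet $\Omega_t$. Let $\lambda_t$ give them equal mass, and let $\lambda$ be the average of $\lambda_t$ over $t<K$. By (10), $\Gamma=CK\sigma^{-\kappa}$ works for all $t<K$, so (12) is $\lesssim\sigma$. Later times contribute at most $1/N$. Hence $\psi_*(N)\lesssim\sigma$.

*Step 4 (what feedback can cancel).* Let $\Pi'_j$ project onto $W_{j+1}\ominus Z_j$. The sum $\Pi'=\sum_{j<d}\Pi'_j$ projects onto a $\kappa$-dimensional subspace $W'\subseteq W$. We claim that there are $\eta,c>0$ with the following property. For each $t\ge d$ there is $y^\circ\in W'$ such that, for every $y\in W'$ with $|y-y^\circ|\le\eta$, some policy achieves
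$$\mathbb P(\Pi'S_t=y)\ge c.\tag{13}$$

Fix an interior action $a^\circ$ and a point $\xi^\circ$ in the support of the noise. Play $a^\circ$ before time $t-d$. Covering $S$ by $\eta$-balls gives a point $s^\circ_{t-d}$ that is within $\eta$ of $S_{t-d}$ with probability at least $c(\eta)$. Let $s_i^\circ$ be the path from this point with inputs $a^\circ$ and $\xi^\circ$, and let $y^\circ=\Pi's_t^\circ$.

The map $\Pi'_jF^jG$ is onto $W_{j+1}\ominus Z_j$. Let $R_j$ be a linear right inverse. At time $i=t-1-j$, for $j=d-1,\dots,0$, play
$$A_i=a^\circ+R_j\Pi'_j\bigl(y-y^\circ-F^{j+1}(S_i-s_i^\circ)\bigr)$$
if this point lies in $A$, and $a^\circ$ otherwise. Since $\Pi'_j$ annihilates $Z_j$, (11) shows that this action gives $\Pi'_jS_t=\Pi'_jy$, whatever happens later.

With probability at least $c(\eta)$, the state $S_{t-d}$ and the next $d$ noise values are all within $\eta$ of their nominal values. On that event, induction over the $d$ steps keeps all states and proposed actions within $C\eta$ of the nominal ones, with $C$ independent of $t$ and $\eta$. For small $\eta$ the proposed actions lie in $A$. This proves (13).

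*Step 5 (lower bounds).* For $\psi_*$, take $t=d$, $\sigma=N^{-1/(p+\kappa)}$ and $u_y(s)=(\sigma-|\Pi's-y|)_+$. By (13), $J(u_y)\ge c\sigma$. For $y$ uniform on the $\eta$-ball around $y^\circ$ in $W'$, the mean of $u_y(s)^p$ is at most $C\sigma^{p+\kappa}=C/N$ at every $s$. So for each $\lambda$, some $y$ has $\int u_y^p\,d\lambda\le C/N$. Lemma 3(i) gives $\psi_*(N)\ge c\sigma$.

For $\psi$, let $x\in[0,1)$ maximize $\Phi$. Put $\epsilon=N^{-1/D}$, $\sigma=\epsilon^{1-x}$, $t=d+\lceil x\log\epsilon/\log\gamma\rceil$ and
$$u(s)=\Bigl(\sigma-\operatorname{dist}\bigl(s,\{s'\in\Omega_t:\Pi's'=y^\circ\}\bigr)\Bigr)_+ .$$
By (13), $J(u)\ge c\gamma^t\sigma\ge c\epsilon$. Since $W'$ is orthogonal to $W^\perp$, the support of $u$ has volume at most $C\sigma^\kappa v_t(\sigma)$. By (9), $\int u^p\,d\lambda_S\lesssim\epsilon^{\Phi(x)}=1/N$. Lemma 3(i) gives $\psi(N)\gtrsim\epsilon$. ∎

### B.2 Proof of Theorem 8

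The solution $q$ exists and is unique, because $q(1-\bar\gamma)-1-\bar\gamma^q$ increases to infinity and is negative at $q=1$.

All translates of a function $u$ have the same value of $J$. For any $\lambda$, the average of $\int u^p\,d\lambda$ over these translates is $\int u^p\,d\lambda_S$. Hence $\psi_*=\psi$.

*Upper bound.* Grafakos and Montgomery-Smith (1997) show that the norm of the uncentered Hardy–Littlewood maximal operator on $L^q(\mathbb R)$ is the unique positive root of $(q-1)x^q-qx^{q-1}-1$. For our $q$, this root is $1/\bar\gamma$.

For $d=1$, extend $u$ periodically and cut it off outside $[-k-1,k+1]$. On $[-k,k]$, $\mathcal Mu$ is at most the maximal function of this truncation. Letting $k\to\infty$ gives $\|\mathcal Mu\|_q\le\|u\|_q/\bar\gamma$ on $\mathbb T$. For general $d$, $\mathcal M$ is pointwise at most the composition of the $d$ coordinatewise operators. Thus $\|\gamma\mathcal Mu\|_q\le\|u\|_q$, and so $J(u)\le\|u\|_q$.

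If $q\le p$, this gives $\psi(N)\le N^{-1/p}$, which matches Lemma 3(iii). If $q>p$, Lemma 3(ii) gives, for admissible $u$,
$$\|u\|_q^q\le\|u\|_\infty^{q-p}/N\le CN^{-(q+d)/(p+d)}.$$
Since $p+d=2d+2$, this is the claimed upper bound.

*Lower bound.* The policy is modeled on the extremal function $|x|^{-1/q}$ of Grafakos and Montgomery-Smith. Represent each coordinate in $[-\frac12,\frac12]$ and play $a_i=-bs_i$, where $b=1+\bar\gamma^q<2$. The absolute value of one coordinate satisfies $X_{t+1}=Y_tX_t$, with i.i.d. factors $Y_t=|1-b\xi_t|$. Their density is $2/b$ on $(0,\bar\gamma^q)$ and $1/b$ on $(\bar\gamma^q,1)$.

The definition of $q$ gives $b=q(1-\bar\gamma)$ and $\bar\gamma+\bar\gamma^q=(q-1)(1-\bar\gamma)$. Therefore
$$\bar\gamma\,\mathbb EY_t^{-1/q}=\frac{q(\bar\gamma+\bar\gamma^q)}{(q-1)b}=1,$$
and $\bar\gamma^tX_t^{-1/q}$ is a martingale.

Let $\delta=N^{-1/(p+d)}/4$ and $\tau=\min\{t:X_t\le\delta\}$. Given the past and $\tau=t\ge1$, the density of $X_t$ on $[0,\delta]$ is at most $2/\delta$. So the conditional mean of $X_t^{-1/q}$ is at most $\frac{2q}{q-1}\delta^{-1/q}$. On $\{\tau>t\}$ the martingale is at most $\bar\gamma^t\delta^{-1/q}$, which tends to zero. For $X_0>\delta$, optional stopping now gives
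$$1\le X_0^{-1/q}\le\frac{2q}{q-1}\,\delta^{-1/q}\,\mathbb E[\bar\gamma^\tau\mid X_0].$$
For $X_0\le\delta$ we have $\tau=0$. Hence $\sum_t\bar\gamma^t\,\mathbb P(\tau=t)\ge c\delta^{1/q}$.

The terms with $t>C\log N$ contribute at most half of this lower bound. So some $t$ has $\bar\gamma^t\,\mathbb P(X_t\le\delta)\gtrsim\delta^{1/q}$. The coordinates are i.i.d., so $\gamma^t\,\mathbb P(|S_t|_\infty\le\delta)\gtrsim\delta^{d/q}$. The function $u(s)=(2\delta-|s|_\infty)_+$ has $\int u^p\,d\lambda_S\le1/N$, and
$$J(u)\gtrsim\delta^{1+d/q}\approx N^{-(q+d)/((2d+2)q)}.\qquad∎$$

### B.3 Proof of Theorem 9

For $d\ge2$, the supremum of the spherical means over radii in $[1,2]$ is bounded from $L^3(\mathbb R^d)$ to $L^{3\vartheta}(\mathbb R^d)$ for some $\vartheta>1$. This is due to Schlag (1997) and Schlag and Sogge (1997); Anderson et al. (2021, Section 1) state the full range. Applied to a periodic function cut off outside a large cube, it gives $\|\mathcal Mu\|_{3\vartheta}\le C_0\|u\|_3$ on $\mathbb T^d$, with $C_0\ge1$.

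We iterate in the manner of Moser. For $k\ge1$, Jensen's inequality gives $(\mathcal Mu)^k\le\mathcal M(u^k)$, so $\|\mathcal Mu\|_{3\vartheta k}\le C_0^{1/k}\|u\|_{3k}$. Taking $k=1,\vartheta,\dots,\vartheta^{t-1}$ yields
$$\int\mathcal M^tu\,d\rho\le\|\mathcal M^tu\|_{3\vartheta^t}\le C_0^{\vartheta/(\vartheta-1)}\|u\|_3\quad\text{for all }t.$$
Since $p=3$, this is the upper bound. Lemma 3(iii) is the lower bound. ∎

### B.4 Proof of Theorem 10

Here $p=d+2$, and the sphere carries its uniform probability measure.

*Reduction.* For continuous $g\ge0$ on $\mathbb T^d$, let $\mathcal Kg(\theta)=\max_y\int_0^1g(y+\xi\theta)\,d\xi$. Let $\phi(N)$ be the supremum of $\int\mathcal Kg$ over $1$-Lipschitz $g:\mathbb T^d\to[0,1]$ with $\int g^p\le1/N$.

If $u$ is admissible for $\psi(N)$, its average $\bar u$ over $\theta$ is admissible for $\phi(N)$, by Jensen's inequality. We have $\mathcal Mu(\theta,x)=\mathcal K\bar u(\theta)$, and $\mathcal M^tu=\int\mathcal K\bar u$ for $t\ge2$. Also $\int u\,d\rho\le\int\mathcal K\bar u$. Therefore
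$$\gamma\int\mathcal K\bar u\le J(u)\le\int\mathcal K\bar u ,$$
and $\psi\le\phi$. Taking $u(\theta,x)=g(x)$ and averaging over the translates of $g$, as in Appendix B.2, gives $\psi_*\ge\gamma\phi$. It remains to show that (6) is equivalent to $\phi(N)\le N^{-1/p+o(1)}$.

*Sufficiency of (6).* Let $g$ be admissible, and let $f$ be its periodic extension restricted to $[-3,3]^d$. The Lipschitz property gives $\mathcal Kg\le f_\delta^*+\delta$. With $\delta=N^{-1/p}$, (6) gives $\int\mathcal Kg\le C_\eta N^{-(1-\eta)/p}$ for every $\eta>0$.

*Necessity: an $L^1$ bound.* Suppose that $\phi(N)\le N^{-1/p+o(1)}$. Let $f\ge0$ with $\|f\|_p=1$. The periodic function $\tilde f(x)=\sup_{k\in\mathbb Z^d}f(x+k)$ has $\|\tilde f\|_{L^p(\mathbb T^d)}\le1$. Fix a smooth compactly supported probability density $\varphi$ that is positive on the closed ball of radius $2$. Put $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$ and $g=\tilde f*\varphi_\delta$.

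Then $\|g\|_p\le1$, and the supremum and Lipschitz constant of $g$ are at most $\Gamma=C\delta^{-d-1}$. So $g/\Gamma$ is admissible for $\phi(\Gamma^p)$, and $\int\mathcal Kg\le\Gamma\phi(\Gamma^p)\le\delta^{-o(1)}$.

For $z$ in the $\delta$-tube around the segment $y+[0,1]\theta$, we have $\int_0^1\varphi_\delta(y+\xi\theta-z)\,d\xi\ge c\delta^{1-d}$. Thus $f_\delta^*\le C\mathcal Kg$. We conclude that
$$\|f_\delta^*\|_1\le\alpha\|f\|_p\quad\text{for all }f,\qquad\text{with }\alpha=\delta^{-o(1)}.\tag{14}$$

*Necessity: from $L^1$ to $L^p$.* We use the randomization argument of Stein (1961). Let $f\ge0$ with $\|f\|_p=1$, and suppose that $\Omega=\{f_\delta^*>\ell\}$ has measure $w>0$. The union of $k=\lceil1/w\rceil$ independent random rotations of $\Omega$ has mean measure $1-(1-w)^k>\frac12$. Fix rotations $R_i$ for which this union has measure at least $\frac12$.

Applying (14) to $\max_if\circ R_i^{-1}$ gives $\ell/2\le\alpha k^{1/p}\le\alpha(2/w)^{1/p}$, so $w\le2(2\alpha/\ell)^p$. By Hölder's inequality, $f_\delta^*\le C\delta^{-d}$. Integrating over $\ell$ between $1$ and $C\delta^{-d}$ gives
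$$\|f_\delta^*\|_p^p\le1+C\alpha^p\log(C/\delta),$$
which is (6). ∎
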